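# A smoothing Newton-type method for solvable cohypomonotone second-order cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dong and Tang proved that a smoothing Newton-type method generates bounded iterates for every solvable, continuously differentiable, monotone second-order cone complementarity problem (SOCCP). We replace monotonicity by $\rho$-cohypomonotonicity of the problem, where an upper bound on $\rho$ must be known but may be arbitrarily large. For every solvable, continuously differentiable problem of this kind, we give a method whose only subproblems are linear systems and which has the following properties: (i) the whole iteration sequence converges to a solution; (ii) if the function and its Jacobian are Lipschitz on the cone, the residual $\varepsilon$ is reached with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ linear systems, with polynomial dependence on the bound for $\rho$; (iii) if the limit is strongly regular, convergence is superlinear, and quadratic when the Jacobian is locally Lipschitz. The key fact is that the Jacobians of the Chen-Harker-Kanzow-Smale (CHKS) smoothing function are approximated by secants of the projection at nearby points.

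**Keywords:** second-order cone complementarity problem; smoothing Newton-type method; cohypomonotonicity; global convergence; complexity

**Mathematics Subject Classification:** 65K05, 90C33

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}\subset\mathbb R^n$, where
$$\mathcal K^{l}:=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{l-1}:x_1\ge\|\bar x\|\}.$$
The second-order cone complementarity problem (SOCCP) asks for a pair $(x,y)$ with
$$x\in\mathcal K,\quad y\in\mathcal K,\quad x^Ty=0,\quad y=F(x).\tag{1.1}$$
A pair satisfying the first three conditions is called *complementary*.

Dong and Tang [6, Theorems 5.1–5.3] analyzed smoothing Newton-type methods for (1.1) when $F$ is monotone and a solution exists. They showed that the iterates are bounded and that their accumulation points are solutions. Earlier results that need no bounded solution set are due to Sun [20] and Huang, Hu and Han [12] for monotone problems, and to Zhao and Li [23] for $P_*$ problems on the orthant. Nonmonotone problems on second-order cones have been treated under the Cartesian $P_0$-property with a bounded solution set [15], and under a uniform $P$-type condition [4].

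Another established relaxation of monotonicity is *cohypomonotonicity*. Problem (1.1) is $\rho$-cohypomonotone, with $\rho\ge0$, if
$$\langle x-x',v-v'\rangle\ge-\rho\|v-v'\|^2,\qquad v:=F(x)-y,\quad v':=F(x')-y',\tag{1.2}$$
for all complementary pairs $(x,y)$ and $(x',y')$. This is a condition on the sum of $F$ and the normal cone map of $\mathcal K$.

Proximal methods converge under (1.2) for any $\rho$ [5,16], provided that their nonmonotone subproblems can be solved. Ralph's path search [18] applies to nonsmooth equations such as these subproblems, but its steps involve linearized complementarity problems. When $F$ is $L$-Lipschitz, explicit methods with complexity bounds are known for $\rho L<1/2$ [3] and for $\rho L<1$ [1]. The latter result, of Alacaoglu, Kim and Wright, has complexity $\varepsilon^{-1}$ up to logarithmic factors, and its range is the largest we know for constrained problems. That range is the one in which the proximal subproblems can be made strongly monotone using only the Lipschitz bound.

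In this paper we remove the restriction on $\rho$ for the SOCCP. We assume that (1.2) holds, that an upper bound on $\rho$ is known, and that a solution exists. Our method, which differs from that of [6], has the following properties.

(i) The whole iteration sequence converges to a solution (Theorem 5.1). The hypotheses of [6] fall under the case $\rho=0$.

(ii) If $F$ and $F'$ are Lipschitz on $\mathcal K$, then $O(\varepsilon^{-1}\log\varepsilon^{-1})$ linear systems suffice to reach the residual $\varepsilon$. The constant is polynomial in the bound for $\rho$ and does not depend on the sizes of the cones (Theorem 5.2).

(iii) At a strongly regular limit the convergence is Q-superlinear, and it is Q-quadratic if $F'$ is locally Lipschitz (Theorem 5.3).

Unlike the methods of [1,3], ours uses Jacobians and the structure of the cone. The new ingredient is Theorem 3.1, which yields nonsingular Newton matrices without monotonicity or the Cartesian $P_0$-property. The outer loop is Halpern's iteration [11] with inexact resolvents, as in [1].

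Section 2 collects algebraic facts. Section 3 reformulates the problem and proves nonsingularity. The method is stated in Section 4 and analyzed in Section 5. Section 6 gives an example, and Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\Pi$ for the projection onto the cone under discussion, and $S$ for the set of $x$ such that $(x,F(x))$ solves (1.1).

## 2. Euclidean Jordan algebras

Consider one cone $\mathcal K^l$ with $l\ge2$. Its Jordan product is $x\circ y=(x^Ty,\ x_1\bar y+y_1\bar x)$, with identity $\mathbf e=(1,0,\dots,0)$. Every $u$ can be written as
$$u=\lambda_1c_1+\lambda_2c_2,\qquad \lambda_j=u_1+(-1)^j\|\bar u\|,\qquad c_j=\tfrac12\big(1,(-1)^j\zeta\big),$$
where $\zeta$ is a unit vector with $\bar u=\|\bar u\|\zeta$. We have $\|u\|^2=(\lambda_1^2+\lambda_2^2)/2$. The symmetric operator $h\mapsto u\circ h$ has its eigenvalues in $[\lambda_1,\lambda_2]$, so $\|u\circ h\|\le\sqrt2\|u\|\|h\|$.

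Put $P_j:=2c_jc_j^T$ for $j=1,2$, and $P_0:=I-P_1-P_2$. These are mutually orthogonal projections. If a scalar function $f$ is $C^1$ near $\lambda_1$ and $\lambda_2$, then $u\mapsto f(\lambda_1)c_1+f(\lambda_2)c_2$ has the Jacobian
$$f'(\lambda_1)P_1+f'(\lambda_2)P_2+\frac{f(\lambda_2)-f(\lambda_1)}{\lambda_2-\lambda_1}P_0,\tag{2.1}$$
where the quotient means $f'(\lambda_1)$ if $\lambda_1=\lambda_2$ (see [8]).

The choice $f(s)=[s]_+:=\max\{s,0\}$ gives $\Pi$. The choice $f(s)=\frac12(s+\sqrt{s^2+4\mu^2})$ gives the CHKS smoothing function $p_\mu$. For $\mu>0$, the spectral values $\xi_j$ of $p_\mu(u)$ satisfy
$$0<\xi_j-[\lambda_j]_+\le\mu,\qquad \lambda_j=\xi_j-\mu^2/\xi_j.\tag{2.2}$$
By (2.1), the Jacobian of $p_\mu$ is
$$D_\mu(u)=\theta_1P_1+\theta_2P_2+\theta_0P_0,\qquad \theta_j=\frac{\xi_j^2}{\xi_j^2+\mu^2}\ \ (j=1,2),\qquad \theta_0=\frac{\xi_1\xi_2}{\xi_1\xi_2+\mu^2}.\tag{2.3}$$
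For $l=1$ we use the scalar functions and set $\lambda_1=\lambda_2=u$. On $\mathcal K$, all maps act blockwise.

**Lemma 2.1.** *Let $\mu>0$ and $u,h\in\mathbb R^n$.*

(i) *$p_\mu(u)\in\operatorname{int}\mathcal K$, $\|p_\mu(u)-\Pi(u)\|\le\sqrt r\mu$, and $\|\partial_\mu p_\mu(u)\|\le\sqrt r$.*

(ii) *$D_\mu(u)=(I+B^2)^{-1}$ for a symmetric positive definite matrix $B$ with $B\mathcal K=\mathcal K$.*

(iii) *$\|p_\mu(u+h)-p_\mu(u)-D_\mu(u)h\|\le\|h\|^2/\mu$.*

*Proof.* It suffices to treat one block. Part (i) follows from (2.2) and $0\le\partial_\mu\xi_j\le1$.

For (ii), put $g_j:=\mu/\xi_j$ and
$$B:=g_1P_1+g_2P_2+\sqrt{g_1g_2}\,P_0,\tag{2.4}$$
with $B:=g_1$ if $l=1$. The identity follows from (2.3). A vector $z_1c_1+z_2c_2+z_0$ with $P_0z_0=z_0$ lies in $\mathcal K^l$ exactly when $z_1,z_2\ge0$ and $z_1z_2\ge\|z_0\|^2$. Both $B$ and $B^{-1}$ preserve these inequalities.

For (iii), note that $x=p_\mu(u)$ satisfies $x\circ(x-u)=\mu^2\mathbf e$, and that the spectral values of $2x-u$ are at least $2\mu$. Thus $p_\mu$ is smooth by the implicit function theorem. Differentiating twice in the direction $h$ gives
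$$(2x-u)\circ\ddot x=2\dot x\circ(h-\dot x).$$
By (ii), both $\dot x$ and $h-\dot x$ have norm at most $\|h\|$. Hence $\|\ddot x\|\le\sqrt2\|h\|^2/\mu$, and Taylor's formula gives (iii). □

Part (ii) is the familiar fact that the Hessian of the logarithmic barrier is an automorphism of the cone [14].

## 3. Reformulation of the SOCCP

**Assumption 3.1.** Condition (1.2) holds, and $\gamma>0$ is a constant with $\gamma\ge2\rho$.

**Remark 3.1.** Complementary pairs satisfy $\langle x-x',y-y'\rangle\le0$. So (1.2) holds with $\rho=0$ if $F$ is monotone on $\mathcal K$. It also holds if $\|x-x'\|\le\rho\|v-v'\|$ for all complementary pairs, that is, if solutions depend on a constant shift of $F$ in a single-valued Lipschitz way. The class is closed under Cartesian products of problems.

For quantitative statements only, we use the condition
$$\|F'(x)\|\le L,\qquad \|F'(x)-F'(x')\|\le L_1\|x-x'\|\qquad\forall x,x'\in\mathcal K.\tag{3.1}$$

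Define
$$G(u):=u+\gamma F(\Pi(u)),\qquad N(u):=G(u)-\Pi(u).$$
By Moreau's decomposition, $u\mapsto(x,y):=(\Pi(u),(\Pi(u)-u)/\gamma)$ is a bijection from $\mathbb R^n$ onto the complementary pairs, and
$$N(u)=\gamma(F(x)-y).\tag{3.2}$$
Thus (1.1) is equivalent to the normal equation $N(u)=0$.

Replacing $\Pi$ by $p_\mu$ gives maps $G_\mu$ and $N_\mu$ with Jacobians
$$G_\mu'(u)=I+\gamma F'(p_\mu(u))D_\mu(u),\qquad N_\mu'(u)=G_\mu'(u)-D_\mu(u).$$

The next lemma expresses the known nonexpansiveness of the resolvent [2,5] in this notation.

**Lemma 3.1.** *Under Assumption 3.1,*
$$\|\Pi(u)-\Pi(u')\|\le\|G(u)-G(u')\|\qquad\forall u,u'\in\mathbb R^n.\tag{3.3}$$
*Moreover, $G$ is a homeomorphism of $\mathbb R^n$, and $S$ is closed and convex.*

*Proof.* By (3.2), $G(u)=x+\gamma v$ with $v=F(x)-y$. Hence (1.2) gives
$$\|G(u)-G(u')\|^2\ge\|x-x'\|^2+\gamma(\gamma-2\rho)\|v-v'\|^2,$$
which proves (3.3). Since $u=G(u)-\gamma F(\Pi(u))$, it follows that $G$ is injective and that preimages of bounded sets are bounded. The range of $G$ is therefore closed. By invariance of domain $G$ is an open map, so it is a homeomorphism onto $\mathbb R^n$. Finally, $S$ is the fixed point set of the nonexpansive map $\Pi\circ G^{-1}$, and so it is closed and convex. □

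Inequality (3.3) involves only exactly complementary pairs. We now transfer it to the smoothed map. Call a matrix $E$ a *secant matrix at $\hat u$* if, for every $d$, there is an $h$ such that
$$Ed=\lim_{s\downarrow0}\frac{\Pi(\hat u+s(h+d))-\Pi(\hat u+sh)}{s}.\tag{3.4}$$
Such a matrix satisfies $\|E\|\le1$. Limits of this type also underlie Kummer's inverse function theorem [13].

**Lemma 3.2.** *For all $\mu>0$ and $u,d\in\mathbb R^n$, there is an $h$ with $D_\mu(u)d=\Pi(h+d)-\Pi(h)$. In particular, $D_\mu(u)$ is a secant matrix at $0$.*

*Proof.* Take $B$ from Lemma 2.1(ii). Let $z:=BD_\mu(u)d$ and $z^\pm:=\Pi(\pm z)$, so that $z=z^+-z^-$ and $\langle z^+,z^-\rangle=0$. Put
$$h:=B^{-1}z^--Bz^+,\qquad h':=B^{-1}z^+-Bz^-.$$
Each is a difference of two orthogonal vectors of $\mathcal K$. Therefore $\Pi(h)=B^{-1}z^-$ and $\Pi(h')=B^{-1}z^+$. It follows that
$$h'-h=(B^{-1}+B)z=d,\qquad \Pi(h')-\Pi(h)=B^{-1}z=D_\mu(u)d.$$
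The last assertion follows from the positive homogeneity of $\Pi$. □

Splitting $z$ into $z^\pm$ and scaling by automorphisms are devices from the study of the $P$-property and unique solvability of linear problems [9,10]. For nonlinear $F$, secants at the origin do not suffice, because they only give information about $F'(0)$. The following theorem provides secants near the given point.

**Theorem 3.1.** *For all $\mu>0$, $u\in\mathbb R^n$ and $\eta\in(0,1)$, there are a point $\hat u$ and a secant matrix $E$ at $\hat u$ such that*
$$\|u-\hat u\|\le\sqrt r\,\mu/\eta^2,\qquad \|D_\mu(u)-E\|\le2\eta.$$

*Proof.* Property (3.4) can be checked blockwise, so we assume $r=1$.

We have $\Pi(-u)=\Pi(u)-u$ and $D_\mu(-u)=I-D_\mu(u)$. If $E$ is a secant matrix at $\hat u$, then $I-E$ is one at $-\hat u$, as we see by replacing $h$ with $-h-d$. We may therefore assume $\lambda_2\ge|\lambda_1|$.

**Case 1:** $\lambda_2\le\mu/\eta^2$. Then $\|u\|\le\mu/\eta^2$. By Lemma 3.2 we can take $\hat u=0$ and $E=D_\mu(u)$.

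**Case 2:** $\lambda_2>\mu/\eta^2$ and $|\lambda_1|\le\mu/\eta$. Take $\hat u=\lambda_2c_2$, so that $\|u-\hat u\|\le\mu/\eta$. For $z$ near $\hat u$ we have $\Pi(z)=z+[-\lambda_1(z)]_+c_1(z)$. Here $\lambda_1(\cdot)$ and $c_1(\cdot)$ are smooth, $\lambda_1(\hat u)=0$, and $\nabla\lambda_1(\hat u)=2c_1$. Hence the directional derivative is
$$\Pi'(\hat u;h)=h+[-2c_1^Th]_+c_1.$$

For $h=-td$ with $t\in[0,1]$, the limit in (3.4) equals $d-tP_1d$ if $c_1^Td\ge0$, and $d-(1-t)P_1d$ otherwise. Taking $t=1-\theta_1$ or $t=\theta_1$, respectively, shows that $E:=I-(1-\theta_1)P_1$ is a secant matrix at $\hat u$. By (2.2) and (2.3),
$$1-\theta_2\le\frac{\mu^2}{\lambda_2^2}\le\eta^4,\qquad 1-\theta_0\le\frac{\mu^2}{\xi_1\xi_2}=\frac{\xi_1-\lambda_1}{\xi_2}\le\frac{\mu+|\lambda_1|}{\lambda_2}\le2\eta.$$
Thus $\|D_\mu(u)-E\|\le2\eta$.

**Case 3:** $\lambda_2>\mu/\eta^2$ and $|\lambda_1|>\mu/\eta$. Now $\Pi$ is differentiable at $u$, and we take $\hat u=u$ and $E=\Pi'(u)$. By (2.1)–(2.3), the coefficients of $P_j$ in $D_\mu(u)$ and in $E$ differ by at most $\mu^2/\lambda_j^2\le\eta^2$ for $j=1,2$.

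If $\lambda_1>0$, the coefficients of $P_0$ differ by $1-\theta_0\le\mu^2/(\lambda_1\lambda_2)\le\eta^3$. If $\lambda_1<0$, they differ by
$$\frac{|(\xi_2-\lambda_2)-\xi_1|}{\lambda_2-\lambda_1}\le\frac{\mu}{\lambda_2}\le\eta^2.$$

A one-dimensional block falls under Case 1 or Case 3, so the proof is complete. □

A zero $u^*$ of $N$ is called *strongly regular* if there is a $c>0$ with
$$\|N(u)-N(u')\|\ge c\|u-u'\|\quad\text{for all }u,u'\text{ near }u^*.\tag{3.5}$$
This is the normal map form of Robinson's strong regularity. It holds, in particular, when every matrix in the Clarke Jacobian $\partial N(u^*)$ is nonsingular (see [7]).

**Theorem 3.2.** (i) *Let Assumption 3.1 hold and let $\Omega\subset\mathbb R^n$ be bounded. For all sufficiently small $\mu>0$ and all $u\in\Omega$, the matrix $G_\mu'(u)$ is nonsingular and*
$$\|G_\mu'(u)^{-1}\|\le2\big(1+\gamma\|F'(p_\mu(u))\|\big).\tag{3.6}$$
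*If (3.1) also holds, then (3.6) is valid for all $u\in\mathbb R^n$ whenever $512\sqrt r(1+\gamma L)^5\gamma L_1\mu\le1$.*

(ii) *If (3.5) holds, then $\|N_\mu'(u)^{-1}\|\le2/c$ for all $(\mu,u)$ near $(0,u^*)$ with $\mu>0$.*

*Proof.* (i) Put $A:=\gamma F'(p_\mu(u))$. Choose $\Lambda$ with $1+\|A\|\le\Lambda$ for all $u\in\Omega$ and $\mu\le1$. Under (3.1), we take $\Lambda=1+\gamma L$, which serves for all $u$ and $\mu$.

Apply Theorem 3.1 with $\eta=1/(8\Lambda^2)$, and put $\hat A:=\gamma F'(\Pi(\hat u))$. By Lemma 2.1(i),
$$\|p_\mu(u)-\Pi(\hat u)\|\le2\sqrt r\mu/\eta^2=128\sqrt r\Lambda^4\mu.$$
Since $F'$ is uniformly continuous on bounded sets, we have $\|A-\hat A\|\le1/(4\Lambda)$ for small $\mu$, uniformly in $u\in\Omega$. Under (3.1), the stated condition on $\mu$ gives the same inequality.

Fix $d$, and apply (3.3) to the two points in (3.4). Dividing by $s$ and letting $s\downarrow0$ yields
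$$\|Ed\|\le\|d+\hat AEd\|\le\|d+AEd\|+\frac{\|d\|}{4\Lambda}.$$
Consequently,
$$\begin{aligned}
\|d\|&\le\|d+AEd\|+\|A\|\|Ed\|\\
&\le(1+\|A\|)\|d+AEd\|+\tfrac14\|d\|\\
&\le(1+\|A\|)\|G_\mu'(u)d\|+\big(2\eta\Lambda^2+\tfrac14\big)\|d\|.
\end{aligned}$$
As $2\eta\Lambda^2=1/4$, this proves (3.6).

(ii) Let $\Lambda$ bound $1+\|A\|$ near $(0,u^*)$, and fix $\eta\in(0,1)$ with $2\eta\Lambda\le c/4$. For $(\mu,u)$ close to $(0,u^*)$, the point $\hat u$ lies in the interior of the neighborhood in (3.5), and $\|A-\hat A\|\le c/4$. Applying (3.5) to the points in (3.4) gives
$$c\|d\|\le\|d+(\hat A-I)Ed\|\le\|N_\mu'(u)d\|+\tfrac c2\|d\|.\qquad\square$$

## 4. A smoothing Newton-type method

The following procedure halves the residual of the equation $G(u)=a$.

**Procedure 4.1.** The input is a pair $(w,a)$ with $\nu:=\|G(w)-a\|>0$. Set $\mu:=\nu$.

**P1:** Set $u:=w$.

**P2:** If $\|G_\mu(u)-G(u)\|>\nu/4$, go to P5. Otherwise, if $\|G(u)-a\|\le\nu/2$, return $u$.

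**P3:** Solve $G_\mu'(u)\Delta u=a-G_\mu(u)$. Go to P5 if the matrix is singular or if
$$\|\Delta u\|>2\big(1+\gamma\|F'(p_\mu(u))\|\big)\|G_\mu(u)-a\|.$$

**P4:** Take the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
$$\|G_\mu(u+\alpha\Delta u)-a\|\le(1-\alpha/2)\|G_\mu(u)-a\|.\tag{4.1}$$
Set $u:=u+\alpha\Delta u$ and go to P2.

**P5:** Set $\mu:=\mu/2$ and go to P1.

**Algorithm 4.1.** (A smoothing Newton-type method) The algorithm stops as soon as $N(u)=0$.

**Step 0:** Choose $u^0\in\mathbb R^n$. Set $u:=u^0$, $a^1:=\Pi(u^0)$, $\tau:=\|N(u^0)\|$ and $m:=1$.

**Step 1:** While $\|G(u)-a^m\|>\tau/m^2$, replace $u$ by the output of Procedure 4.1 for $(u,a^m)$.

**Step 2:** Set $w^m:=u$, $b^m:=\Pi(u)$, $\beta_m:=2/(m+2)$ and
$$a^{m+1}:=\beta_ma^1+(1-\beta_m)b^m.\tag{4.2}$$

**Step 3:** With $\mu:=\|N(u)\|^2$, solve $N_\mu'(u)d=-N(u)$. If the matrix is nonsingular and
$$\|d\|^2\le\tau\|N(u)\|,\qquad \|N(u+d)\|\le\tfrac12\|N(u)\|,\tag{4.3}$$
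set $u:=u+d$ and repeat Step 3. Otherwise set $m:=m+1$ and go to Step 1.

We call $m$ the *stage*. The *iteration sequence* $\{u^k\}$ consists of all successive values of $u$, including those inside Procedure 4.1. Smoothing the normal map follows Qi, Sun and Zhou [17]. Safeguarded fast steps like Step 3 are a standard device (see, e.g., [21]).

**Theorem 4.1.** *Under Assumption 3.1, Procedure 4.1 terminates, and so Algorithm 4.1 is well-defined. Whenever P3 is executed,*
$$\nu/4<\|G_\mu(u)-a\|\le5\nu/4,\qquad \|G(u)-a\|\le3\nu/2.\tag{4.4}$$
*If (3.1) also holds, the procedure uses at most $C\sqrt r(1+\gamma L)^8(1+\gamma L_1\nu)^2$ linear systems, where $C$ is an absolute constant.*

*Proof.* Call the work done with one value of $\mu$ a round. If a round reaches P3, then $w$ has passed the first test in P2, so $\|G_\mu(w)-a\|\le5\nu/4$. The smoothed residual decreases during the round by (4.1). Together with the two tests in P2, this gives (4.4).

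By Lemma 3.1, the set $\Omega:=\{u:\|G(u)-a\|\le3\nu/2\}$ is compact. Let $\Lambda$ bound $1+\gamma\|F'(p_\mu(u))\|$ for $u\in\Omega$ and $\mu\le\nu$. Write $\phi:=\|G_\mu(u)-a\|$. Every direction used in P4 satisfies
$$\|\Delta u\|\le2\Lambda\phi\le\tfrac52\Lambda\nu.\tag{4.5}$$
So all iterates and trial points lie in one compact ball.

For fixed $\mu$, the Jacobian $G_\mu'$ is uniformly continuous on this ball. By (4.5), the left side of (4.1) is therefore at most $(1-\alpha+o(\alpha))\phi$, uniformly over the round. The step sizes in a round are thus bounded away from zero, and the round is finite by (4.4).

For small $\mu$, Lemma 2.1(i) and Theorem 3.2(i) show that P5 cannot be reached. Hence the procedure terminates.

Now assume (3.1), and put $\Lambda:=1+\gamma L$ and $\Theta:=1+\gamma L_1\nu$. Lemma 2.1(iii) gives
$$\|G_\mu(u+h)-G_\mu(u)-G_\mu'(u)h\|\le\gamma(L_1/2+L/\mu)\|h\|^2.$$
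In the round with $\mu=2^{-i}\nu$, we have $\nu\gamma(L_1/2+L/\mu)\le2^i\Lambda\Theta$. By (4.4) and (4.5), the left side of (4.1) is then at most
$$(1-\alpha)\phi+5\cdot2^i\Lambda^3\Theta\,\alpha^2\phi.$$
So P4 selects $\alpha\ge(20\cdot2^i\Lambda^3\Theta)^{-1}$. By (4.4), the round uses $O(2^i\Lambda^3\Theta)$ systems.

The jump from P2 to P5 is impossible if $2^i\ge4\sqrt r\Lambda$. The jump from P3 to P5 is impossible if $2^i\ge512\sqrt r\Lambda^5\gamma L_1\nu$. Hence the last round has $2^i\le1024\sqrt r\Lambda^5\Theta$. Summing over the rounds proves the bound. □

## 5. Convergence analysis

When $S\ne\emptyset$, let $x^\dagger$ be the projection of $a^1$ onto $S$, and put
$$u^\dagger:=x^\dagger-\gamma F(x^\dagger),\qquad R:=\|a^1-x^\dagger\|+\|N(u^0)\|.$$
Then $G(u^\dagger)=\Pi(u^\dagger)=x^\dagger$. The next lemma adapts an estimate of Sabach and Shtern [19].

**Lemma 5.1.** *Let Assumption 3.1 hold and let $S\ne\emptyset$. In every stage $m$ that reaches Step 2,*
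$$\|b^m-a^1\|\le2R,\qquad \|b^m-a^m\|\le16R/m,\qquad \|N(w^m)\|\le17R/m.\tag{5.1}$$
*The steps accepted in Step 3 of this stage have total length at most $17R/\sqrt m$. If stage $m+1$ begins, its initial point satisfies*
$$\|G(u)-a^{m+1}\|\le38R/\sqrt m.\tag{5.2}$$

*Proof.* By (3.3) and Step 1,
$$\|b^m-x^\dagger\|\le\|G(w^m)-x^\dagger\|\le\|a^m-x^\dagger\|+\tau/m^2.\tag{5.3}$$
Induction with (4.2) gives $\|b^m-x^\dagger\|\le\|a^1-x^\dagger\|+\tau\sum_{j\le m}j^{-2}$. This proves the first bound in (5.1), and it follows that $\|a^{m+1}-b^m\|\le4R/m$.

Let $s_m:=\|a^{m+1}-a^m\|$. For $m\ge2$,
$$a^{m+1}-a^m=(1-\beta_m)(b^m-b^{m-1})+(\beta_{m-1}-\beta_m)(b^{m-1}-a^1).$$
Also, (3.3) gives $\|b^m-b^{m-1}\|\le s_{m-1}+\tau/m^2+\tau/(m-1)^2$. Therefore
$$(m+1)(m+2)s_m\le m(m+1)s_{m-1}+8\tau+4R.$$
Since $6s_1\le4R$ and $\tau\le R$, we obtain $s_m\le12R/m$. The second bound in (5.1) follows. The third follows from $N(w^m)=(G(w^m)-a^m)+(a^m-b^m)$.

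By (4.3), the accepted steps have total length at most
$$\sqrt{\tau\|N(w^m)\|}\sum_{i\ge0}2^{-i/2}\le17R/\sqrt m.$$
Finally, the initial point $u$ of the next stage satisfies
$$\|G(u)-a^{m+1}\|\le\|N(u)\|+\|u-w^m\|+\|b^m-a^{m+1}\|,$$
and $\|N(u)\|\le\|N(w^m)\|$. This gives (5.2). □

**Theorem 5.1.** *Let $F$ be continuously differentiable, let Assumption 3.1 hold, and let $S\ne\emptyset$. From any starting point, Algorithm 4.1 either stops at a zero of $N$ or generates a sequence $\{u^k\}$ that converges to a zero $u^*$ of $N$. In the latter case, the complementary pairs*
$$x^k:=\Pi(u^k),\qquad y^k:=(x^k-u^k)/\gamma$$
*converge to a solution of (1.1).*

*Proof.* Suppose that the algorithm does not stop. By Theorem 4.1, each execution of Step 1 is finite.

**Part 1.** Assume that there are finitely many stages. Then Step 3 is repeated forever in the last one. Its steps have finite total length by Lemma 5.1, and each step at least halves $\|N(u)\|$. So $\{u^k\}$ converges to a zero of $N$.

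**Part 2.** Assume that there are infinitely many stages. We first prove $a^m\to x^\dagger$ by the classical argument for Halpern's iteration [22].

By (5.1), Step 1 and Lemma 3.1, the sequences $\{a^m\}$ and $\{w^m\}$ are bounded, and every accumulation point of $\{a^m\}$ belongs to $S$. Since $x^\dagger$ is the projection of $a^1$ onto the convex set $S$,
$$\limsup_{m\to\infty}\langle a^1-x^\dagger,a^{m+1}-x^\dagger\rangle\le0.$$
From (4.2) and (5.3),
$$\begin{aligned}
\|a^{m+1}-x^\dagger\|^2&\le(1-\beta_m)^2\|b^m-x^\dagger\|^2+2\beta_m\langle a^1-x^\dagger,a^{m+1}-x^\dagger\rangle\\
&\le(1-\beta_m)\|a^m-x^\dagger\|^2+\beta_m\chi_m,
\end{aligned}$$
where $\limsup\chi_m\le0$. As $\sum\beta_m=\infty$, this implies $a^m\to x^\dagger$.

It follows that $G(w^m)\to G(u^\dagger)$, and hence $w^m\to u^\dagger$. By Lemma 5.1, the iterates produced in Step 3 have the same limit.

It remains to consider the iterates inside Procedure 4.1. By (5.2), every call in stage $m+1$ has $\mu\le\nu\le38R/\sqrt m$. Its input, and every point at which P3 is executed, satisfy $\|G(u)-a^{m+1}\|\le3\nu/2$. These points tend to $u^\dagger$ by the continuity of $G^{-1}$. Every other iterate is one step away from such a point. The length of that step tends to zero by (4.5), where $\Lambda$ can now be chosen independently of the call.

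Thus $u^k\to u^\dagger$. In both parts, the last assertion follows from (3.2). □

**Theorem 5.2.** *Let the hypotheses of Theorem 5.1 and condition (3.1) hold, and let $0<\varepsilon\le R/2$. Then Algorithm 4.1 produces a point with $\|N(u)\|\le\varepsilon$ after at most*
$$C\sqrt r\,(1+\gamma L)^8(1+\gamma L_1R)^2\,\frac R\varepsilon\log\frac R\varepsilon$$
*linear systems, where $C$ is an absolute constant. The associated pair $(x,y)$ is complementary and satisfies $\|F(x)-y\|\le\varepsilon/\gamma$.*

*Proof.* We may assume $\tau>\varepsilon$, since otherwise $u^0$ is such a point. By (5.1) and (4.3), the required point appears no later than stage $\lceil17R/\varepsilon\rceil$.

Stage 1 makes no call to Procedure 4.1, because $\|G(u^0)-a^1\|=\tau$. By (5.2), each later stage $m\le\lceil17R/\varepsilon\rceil$ makes at most
$$1+\log_2(38Rm^2/\tau)=O(\log(R/\varepsilon))$$
calls, all with $\nu\le38R$. Theorem 4.1 bounds the cost of each call.

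By (4.3) and (5.1), Step 3 uses $O(\log(R/\varepsilon))$ systems per stage before the residual $\varepsilon$ is reached. Adding these costs proves the bound. The last assertion is (3.2). □

**Theorem 5.3.** *Under the hypotheses of Theorem 5.1, suppose that $\{u^k\}$ is infinite and that its limit $u^*$ is strongly regular. Then the algorithm eventually stays in Step 3, and*
$$\|u^{k+1}-u^*\|=o(\|u^k-u^*\|).$$
*If $F'$ is Lipschitz near $x^*:=\Pi(u^*)$, then $\|u^{k+1}-u^*\|=O(\|u^k-u^*\|^2)$.*

*Proof.* Consider Step 3 at a point $u\ne u^*$, and let $\delta:=\|u-u^*\|$ be small. By (3.5) and the local Lipschitz continuity of $N$, the norm $\|N(u)\|$ lies between two positive multiples of $\delta$. In particular, $0<\mu=O(\delta^2)$.

The map $(\mu,u)\mapsto p_\mu(u)$ is strongly semismooth [24]. At $(0,u^*)$ this gives
$$p_\mu(u)-x^*-D_\mu(u)(u-u^*)-\mu\,\partial_\mu p_\mu(u)=O(\delta^2+\mu^2).$$
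By Lemma 2.1(i), it follows that $\Pi(u)-x^*=D_\mu(u)(u-u^*)+O(\delta^2)$. Moreover,
$$F(\Pi(u))-F(x^*)=F'(p_\mu(u))(\Pi(u)-x^*)+o(\delta).$$
Hence $N(u)=N_\mu'(u)(u-u^*)+o(\delta)$, and Theorem 3.2(ii) yields $\|u+d-u^*\|=o(\delta)$. If $F'$ is Lipschitz near $x^*$, each $o(\delta)$ is $O(\delta^2)$.

Both tests in (4.3) therefore hold on a small punctured ball around $u^*$, and $u+d$ stays in the ball. Step 3 is executed infinitely often and $u^k\to u^*$, so it is eventually executed in this ball. From then on, every step is accepted. □

## 6. An example

The following affine problem has an unbounded solution set and satisfies (1.2). It lacks the Cartesian $P_0$-property, and the least admissible value of $\rho L$ can be made arbitrarily large.

**Example 6.1.** Let $0<\kappa\le1/4$, $\omega:=\sqrt{1/4+2\kappa}$ and $q\in\mathbb R^3$. On $\mathcal K=\mathcal K^3\times\mathcal K^1$, define
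$$F(x,x_4):=(Mx+q,\,0),\qquad M:=\begin{pmatrix}1&0&0\\0&-1/2&-\omega\\0&\omega&-1/2\end{pmatrix}.$$
Then $L=\|M\|=1$.

The Cartesian $P_0$-property requires that any two distinct points differ in some block on which the monotonicity inequality holds. It fails for two points that differ only in the second coordinate. In particular, $F$ is not monotone.

By Remark 3.1, it suffices to verify (1.2) for the first block. For this calculation, form $N$ and $N_\mu$ for that block with $\gamma=1$. Then
$$N_\mu'(u)=(M+B^2)(I+B^2)^{-1},$$
with $B$ as in (2.4). Since $M$ commutes with rotations of the last two coordinates, we may take $\zeta=(1,0)$. In the orthonormal basis $\sqrt2c_1,\sqrt2c_2,(0,0,1)$,
$$M+B^2=\begin{pmatrix}\frac14+g_1^2&\frac34&\frac{\omega}{\sqrt2}\\[2pt] \frac34&\frac14+g_2^2&-\frac{\omega}{\sqrt2}\\[2pt] -\frac{\omega}{\sqrt2}&\frac{\omega}{\sqrt2}&-\frac12+g_1g_2\end{pmatrix}.$$

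Put $t:=g_1g_2$ and $\sigma:=g_1^2+g_2^2$. Using $t+t^2\le1+t^3$ and $\kappa\le1/4$, we obtain
$$\begin{aligned}
\det(M+B^2)&=2\kappa+\tfrac12t^3+(\kappa+\tfrac t4)\sigma+\tfrac12(1+t^3-t-t^2)\\
&\ge\kappa\big[2(1+t^3)+(1+t)\sigma\big]\\
&\ge\kappa(1+t)(1+t^2+\sigma)=\kappa\det(I+B^2).
\end{aligned}$$
Since $\|N_\mu'(u)\|\le2$, it follows that $\|N_\mu'(u)^{-1}\|\le4/\kappa$ for all $u$ and all $\mu>0$.

By Hadamard's theorem, a $C^1$ self-map of $\mathbb R^3$ with a uniformly bounded inverse Jacobian is a diffeomorphism. So $N_\mu^{-1}$ is $(4/\kappa)$-Lipschitz. Letting $\mu\downarrow0$ gives
$$\|u-u'\|\le(4/\kappa)\|N(u)-N(u')\|.$$
Hence (1.2) holds with $\rho=4/\kappa$. As in Lemma 3.1, $N$ is a homeomorphism, so the first block has a unique solution $x_q$. Thus $S=\{x_q\}\times\mathbb R_+$.

For a lower bound on $\rho$, consider for $s\ge0$ the complementary pairs
$$x(s)=(1+s)(1,\cos2\omega s,\sin2\omega s),\qquad y(s)=s(1+2\kappa)(1,-\cos2\omega s,-\sin2\omega s).$$
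With $v(s):=Mx(s)+q-y(s)$, we have $\dot x(0)=(1,1,2\omega)$ and $\dot v(0)=-2\kappa(1,1,0)$. Comparing $s$ with $0$ in (1.2) and letting $s\downarrow0$ gives $-4\kappa\ge-8\rho\kappa^2$. Every admissible $\rho$ therefore satisfies
$$\rho L\ge\frac1{2\kappa}\ge2.$$
So the hypotheses of [1,3,6,15] fail for this problem, while Theorems 5.1 and 5.2 apply with $\gamma=8/\kappa$.

## 7. Concluding remarks

We have extended global convergence under mere solvability from monotone SOCCPs to cohypomonotone SOCCPs with any known modulus. The conclusion is also stronger, since the whole iteration sequence converges. Under the Lipschitz condition (3.1), the number of linear systems remains polynomial beyond the threshold $\rho L=1$.

The method needs an upper bound on $\rho$, and we make no claim that the unmodified algorithm of [6] converges on this class. The exponents in Theorem 5.2 have not been optimized, and the method has not been tested numerically.

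## References

1. A. Alacaoglu, D. Kim, S. J. Wright, Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity, *Proc. 41st International Conference on Machine Learning*, 2024.
2. H. H. Bauschke, W. M. Moursi, X. Wang, Generalized monotone operators and their averaged resolvents, *Math. Program.*, **189** (2021), 55–74.
3. Y. Cai, A. Oikonomou, W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, *Proc. 41st International Conference on Machine Learning*, 2024.
4. C. B. Chua, P. Yi, A continuation method for nonlinear complementarity problems over symmetric cones, *SIAM J. Optim.*, **20** (2010), 2560–2583.
5. P. L. Combettes, T. Pennanen, Proximal methods for cohypomonotone operators, *SIAM J. Control Optim.*, **43** (2004), 731–742.
6. L. Dong, J. Tang, New convergence analysis of a class of smoothing Newton-type methods for second-order cone complementarity problem, *AIMS Math.*, **7** (2022), 17612–17627.
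7. F. Facchinei, J. S. Pang, *Finite-dimensional variational inequalities and complementarity problems*, Springer, 2003.
8. M. Fukushima, Z. Q. Luo, P. Tseng, Smoothing functions for second-order-cone complementarity problems, *SIAM J. Optim.*, **12** (2002), 436–460.
9. M. S. Gowda, R. Sznajder, Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras, *Math. Oper. Res.*, **31** (2006), 109–123.
10. M. S. Gowda, R. Sznajder, J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, *Linear Algebra Appl.*, **393** (2004), 203–232.
11. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957–961.
12. Z. H. Huang, S. L. Hu, J. Y. Han, Convergence of a smoothing algorithm for symmetric cone complementarity problems with a nonmonotone line search, *Sci. China Ser. A*, **52** (2009), 833–848.
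13. B. Kummer, Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization, *J. Optim. Theory Appl.*, **70** (1991).
14. Y. E. Nesterov, M. J. Todd, Self-scaled barriers and interior-point methods for convex programming, *Math. Oper. Res.*, **22** (1997), 1–42.
15. S. H. Pan, J. S. Chen, A regularization method for the second-order cone complementarity problem with the Cartesian $P_0$-property, *Nonlinear Anal.*, **70** (2009), 1475–1491.
16. T. Pennanen, Local convergence of the proximal point algorithm and multiplier methods without monotonicity, *Math. Oper. Res.*, **27** (2002), 170–191.
17. L. Qi, D. Sun, G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, *Math. Program.*, **87** (2000), 1–35.
18. D. Ralph, Global convergence of damped Newton's method for nonsmooth equations via the path search, *Math. Oper. Res.*, **19** (1994), 352–389.
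19. S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems, *SIAM J. Optim.*, **27** (2017), 640–660.
20. D. Sun, A regularization Newton method for solving nonlinear complementarity problems, *Appl. Math. Optim.*, **40** (1999), 315–339.
21. A. Themelis, P. Patrinos, SuperMann: A superlinearly convergent algorithm for finding fixed points of nonexpansive operators, *IEEE Trans. Automat. Control*, **64** (2019), 4875–4890.
22. R. Wittmann, Approximation of fixed points of nonexpansive mappings, *Arch. Math.*, **58** (1992), 486–491.
23. Y. B. Zhao, D. Li, On a new homotopy continuation trajectory for nonlinear complementarity problems, *Math. Oper. Res.*, **26** (2001), 119–146.
24. X. D. Chen, D. Sun, J. Sun, Complementarity functions and numerical experiments on some smoothing Newton methods for second-order-cone complementarity problems, *Comput. Optim. Appl.*, **25** (2003), 39–56.
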